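# A steepest ascent problem for cones of light: optimal axes and the spherical two-piece property

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $K$ be a convex compact set in $\mathbb R^n$, $n\ge 2$, with more than one point. For an apex $z\notin K$, let $\mathbf y(z)$ be the axis and $\Phi(z)$ the sharpness coefficient of the narrowest revolution cone containing $K$. Astorino, Gaudioso and Seeger suggested, for polytopes, that $-\mathbf y(z)$ might be a steepest ascent direction of $\Phi$. We determine all the sets $K$ for which this holds at every apex. They are the sets that no ball can disconnect or, equivalently, those on which every local maximum of the distance to a point is global. Polytopes fail at almost every apex, whereas spectraplexes and nuclear norm balls qualify. In the plane only discs qualify, and in dimension three we describe all solutions by an integral formula. For the sets that qualify, the optimal axis provides a globally valid cutting plane for $\Phi$.

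**Keywords** Illumination problem · Revolution cone · Steepest ascent · Farthest point · Spherical two-piece property

## 1 Introduction

Placing a viewpoint so as to optimize the angle under which an object is seen is a classical task; see for instance [3,5,12]. Throughout this work, $n\ge2$ and the object is a convex compact set $K\subseteq\mathbb R^n$ with more than one point. Its interior may be empty. We write $K^c$ for its complement, $\mathbb S_n$ for the unit sphere, and $\mathbb B_n$ for the closed unit ball.

The conic light beam with apex $z$, axis $y\in\mathbb S_n$, and sharpness coefficient $s\in[0,1]$ is

$$C(z,y,s):=\{x\in\mathbb R^n: s\|x-z\|\le\langle y,x-z\rangle\}.$$

Each $z\in K^c$ is the apex of a unique narrowest beam containing $K$, called the optimal beam. It is described by two quantities:

- its sharpness coefficient $\Phi(z)\in\,]0,1]$, which is the cosine of half the aperture angle;
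- its axis $\mathbf y(z)\in\mathbb S_n$.

Astorino, Gaudioso and Seeger [3] study the maximization of $\Phi$ over a prescribed region when $K$ is the convex hull of a finite sample. The corresponding minimization problem extends that of Regiomontanus. The main obstacle identified in [3] is the nonconvexity of $\Phi$. On the positive side, it is shown there that $-\mathbf y(z)$ is a direction of ascent. The discussion after [3, Proposition 2.16] tentatively conjectures that it is a steepest one.

Let us say that an apex $z\in K^c$ is *aligned* if

$$\Phi'(z;h)\le\Phi'(z;-\mathbf y(z))\quad\text{for all }h\in\mathbb S_n. \tag{1}$$

A short computation shows that almost no apex of a polytope is aligned. Every apex of a ball is aligned, and one might expect balls to be the only such sets. This is true in the plane, but false in every higher dimension. The correct condition is topological.

**Definition 1.1** The set $K$ has the *two-piece property* if $K\setminus B$ is connected for every ball $B$.

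Balls are closed and have positive radius, and the empty set counts as connected. Our main result, Theorem 2.6, asserts that all apices are aligned if and only if $K$ has the two-piece property. It also identifies this property with the absence of nonglobal local solutions in all farthest point problems over $K$, and with the possibility of inserting a ball between $K$ and a beam around it. Section 3 shows that the infinitesimal condition (1), once it holds everywhere, removes the obstacle of nonconvexity. Section 4 classifies the solutions in dimensions two and three.

Definition 1.1 is the convex case of the spherical two-piece property of Banchoff [4], which belongs to the theory of taut sets (cf. [10]). In the plane, (1) is essentially the equality of the two tangent segments from $z$, a classical characteristic property of the circle (cf. [13]). The narrowest revolution cone around a fixed cone is studied in [9,14]. To the best of our knowledge, no link between illumination and the two-piece property has been observed before.

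## 2 Theoretical aspects of the steepest ascent problem

### 2.1 Preliminary material on optimal beams

We first adapt to compact sets some material from [3, Sects. 2.3 and 2.4]. For $z\in K^c$ and $a\in K$, put $\mathbf c_a(z):=(a-z)/\|a-z\|$. Let $\pi(z)$ be the least-norm point of $\operatorname{co}\{\mathbf c_a(z):a\in K\}$. It is nonzero by strict separation, and it depends continuously on $z$. For every $y\in\mathbb S_n$ one has

$$\min_{a\in K}\langle y,\mathbf c_a(z)\rangle\le\langle y,\pi(z)\rangle\le\|\pi(z)\|,$$

with equality throughout exactly when $y=\pi(z)/\|\pi(z)\|$. Hence $\pi(z)=\Phi(z)\mathbf y(z)$. In particular, a beam $C(z,y,s)\supseteq K$ with $s>0$ is optimal if and only if

$$sy\in\operatorname{co}\{\mathbf c_a(z):a\in K,\ \langle y,\mathbf c_a(z)\rangle=s\}. \tag{2}$$

A *certificate* at $z$ consists of points $a_0,\dots,a_n\in K$ and convex weights $\lambda_0,\dots,\lambda_n$ such that $\sum_i\lambda_i\mathbf c_{a_i}(z)=\pi(z)$. Certificates exist by Carathéodory's theorem. Their points of positive weight lie on the boundary of the optimal beam. If $z_k\to z$ in $K^c$, then any sequence of certificates at the $z_k$'s has a subsequence converging to a certificate at $z$.

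Given a certificate, write $s=\Phi(z)$, $y=\mathbf y(z)$, $c_i=\mathbf c_{a_i}(z)$, $r_i=\|a_i-z\|$, and

$$g:=\sum_i\frac{\lambda_i}{r_i}(sc_i-y). \tag{3}$$

Observe that

$$\langle g,-y\rangle=(1-s^2)\sum_i\frac{\lambda_i}{r_i}. \tag{4}$$

Let $G(z)$ be the compact set of all the vectors (3). We call $z$ *regular* if $G(z)$ consists of a single nonzero vector.

**Lemma 2.1** *The function $\Phi$ is locally Lipschitz on $K^c$, and*

$$\Phi'(z;h)=\min_{g\in G(z)}\langle g,h\rangle. \tag{5}$$

*Furthermore:*

(a) *Almost every apex is regular.*

(b) *A regular apex $z$ is aligned if and only if the vector in $G(z)$ is a positive multiple of $-\mathbf y(z)$.*

(c) *A regular apex that is a limit of aligned apices is aligned.*

*Proof* The number $\Phi(z)$ is the minimum of $\|\sum_i\lambda_i\mathbf c_{a_i}(z)\|$ over a compact set of parameters $(a_i,\lambda_i)$. This expression and its gradient in $z$ are jointly continuous, and at a certificate the gradient is (3). So $\Phi$ is locally Lipschitz, and (5) follows from Danskin's theorem [6].

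By Rademacher's theorem and (5), the set $G(z)$ is a singleton almost everywhere. By (4), its element is nonzero unless $\Phi(z)=1$, which forces $z$ to lie on a line containing $K$. This proves (a). Part (b) follows from (5).

Finally, let $G(z)=\{g\}$ and $z_k\to z$. The convergence property of certificates shows that $\Phi'(z_k;\cdot)\to\langle g,\cdot\rangle$ uniformly on $\mathbb S_n$. One obtains (c) by passing to the limit in (1). □

Balls serve as comparison objects. Let $y\in\mathbb S_n$, $0<s<1$, and $t>0$. Put $o=z+ty$ and $r=t\sqrt{1-s^2}$. For all $x\in\mathbb R^n$ one has

$$\|x-o\|^2-r^2=(\|x-z\|-ts)^2+2t\,\big(s\|x-z\|-\langle y,x-z\rangle\big). \tag{6}$$

Hence $o+r\mathbb B_n\subseteq C(z,y,s)$. Moreover, every point $x$ on the boundary of the beam satisfies $\|x-o\|\ge r$, with equality exactly when $\|x-z\|=ts$. We say that the beam is *circumscribed* about the ball. By (2), it is the optimal beam for that ball. The sharpness function of $o+r\mathbb B_n$ is therefore

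$$\varphi_{o,r}(z):=\left[1-\frac{r^2}{\|z-o\|^2}\right]^{1/2}\qquad(\|z-o\|>r).$$

**Lemma 2.2** *Let $z\in K^c$ and $\|z-o\|>r>0$. Suppose that $\Phi\ge\varphi_{o,r}$ near $z$, with equality at $z$. Then $z$ is regular, and the vector in $G(z)$ is a positive multiple of $z-o$.*

*Proof* For $g\in G(z)$ and all $h$, one has $\langle g,h\rangle\ge\Phi'(z;h)\ge\langle\nabla\varphi_{o,r}(z),h\rangle$. Thus $g=\nabla\varphi_{o,r}(z)$. □

### 2.2 What happens with a finite sample?

In its original setting, the conjecture fails for every sample.

**Proposition 2.3** *If $K$ is a polytope, then the aligned apices form a set of Lebesgue measure zero.*

*Proof* Let $z$ be regular and aligned. Then $s=\Phi(z)<1$. Beams are convex, so $K$ and its vertex set have the same optimal beam. We may therefore choose a certificate whose points of positive weight are vertices, with affinely independent vectors $c_i$. There are at least two such points, because $s<1$.

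The component of (3) orthogonal to $y$ vanishes. Hence

$$\sum_i\frac{\lambda_i}{r_i}(c_i-sy)=\mathbf 0,\qquad \sum_i\lambda_i(c_i-sy)=\mathbf 0.$$

By uniqueness of barycentric coordinates, the $r_i$'s with $\lambda_i>0$ are equal. So $z$ lies on one of the finitely many hyperplanes bisecting a pair of vertices. Lemma 2.1(a) completes the proof. □

The conjecture becomes true for every $K$ if displacements are measured transversally to the lines of sight. Consider the seminorm

$$N_z(h):=\max_{a\in K}\|h-\langle h,\mathbf c_a(z)\rangle\mathbf c_a(z)\|.$$

**Proposition 2.4** *Let $s=\Phi(z)<1$. Then $-\mathbf y(z)$ is a steepest ascent direction with respect to $N_z$. For the Euclidean norm one has*

$$\Phi'(z;-\mathbf y(z))\ge\sqrt{1-s^2}\,\max_{h\in\mathbb S_n}\Phi'(z;h), \tag{7}$$

*and the factor in (7) is best possible for each $s\in\,]0,1[$.*

*Proof* Put $\sigma=\sqrt{1-s^2}$, so that $N_z(-y)=\sigma$. If $\lambda_i>0$, then $sc_i-y$ has length $\sigma$ and is orthogonal to $c_i$. Thus (3) and (4) give $\sigma\langle g,h\rangle\le N_z(h)\langle g,-y\rangle$. Minimizing over $g\in G(z)$ yields

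$$N_z(-y)\,\Phi'(z;h)\le N_z(h)\,\Phi'(z;-y).$$

This proves the first assertion, and (7) follows from $N_z\le\|\cdot\|$.

For sharpness, take a segment whose endpoints are seen in the directions $c_{1,2}=sy\pm\sigma e$, where $e$ is a unit vector orthogonal to $y$. As $r_2/r_1\to\infty$, the ratio $\langle g,-y\rangle/\|g\|$ tends to $\sigma$. □

### 2.3 Link with the theory of farthest points

For $o\in\mathbb R^n$, set

$$\rho(o):=\max_{a\in K}\|a-o\|,\qquad F(o):=\{a\in K:\|a-o\|=\rho(o)\}.$$

The function $\rho$ is positive, convex, and nonexpansive, and the map $F$ is upper-semicontinuous. One has $\partial\rho(o)=-D(o)$, where

$$D(o):=\operatorname{co}\left\{\frac{a-o}{\rho(o)}:a\in F(o)\right\}.$$

The Chebyshev center $c_K$ is the only point $o$ with $\mathbf 0\in D(o)$. We write $r_K:=\rho(c_K)$.

Let $\Sigma$ be the set of points $o$ for which $F(o)$ is not a singleton, and let $\mathcal H^k$ denote the $k$-dimensional Hausdorff measure. We use a theorem of Anderson and Klee [2] (see also [1]): the points at which the subdifferential of a finite convex function on $\mathbb R^n$ has dimension at least two form a set of $\sigma$-finite $\mathcal H^{n-2}$ measure. Three distinct points of a sphere are never collinear, so

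$$\mathcal H^{n-1}\big(\{o: F(o)\text{ has at least three points}\}\big)=0. \tag{8}$$

The next lemma treats the centers with exactly two farthest points. It is the key step, and it requires no smoothness of $K$.

**Lemma 2.5** *Suppose that $F(o)$ has exactly two points for some $o\ne c_K$. Then the aligned apices are not dense in $K^c$.*

*Proof* Take $o=\mathbf 0$, and write $F(\mathbf 0)=\{a,b\}$ and $r=\rho(\mathbf 0)$. The midpoint $m=(a+b)/2$ satisfies $0<\|m\|<r$. Put

$$z_0:=\frac{r^2m}{\|m\|^2},\qquad e:=\frac{a-b}{\|a-b\|},\qquad \sigma(z):=\sqrt{1-\Phi(z)^2}.$$

Note that $\|z_0\|>r$, $\langle e,z_0\rangle=0$, and $\langle e,a\rangle>0$. We claim that

$$\|z\|\,\sigma(z)\le r\quad\text{whenever }\|z\|>r,\quad\text{with equality exactly at }z=z_0. \tag{9}$$

The inequality holds because the beam with apex $z$ circumscribed about $r\mathbb B_n$ contains $K$. Equality means that this beam is optimal.

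By (6), the points of $K$ on the boundary of this beam are the points $x\in\{a,b\}$ with $\langle x,z\rangle=r^2$. They lie at distance $(\|z\|^2-r^2)^{1/2}$ from $z$. Condition (2) thus says that $z^*:=r^2z/\|z\|^2$ is a convex combination of these points. Since $\|z^*\|<r$, both $a$ and $b$ must occur. Then $z^*\in[a,b]$ and $\langle z^*,a-b\rangle=0$, so $z^*=m$ and $z=z_0$. Conversely, $z_0$ meets all these requirements. This proves (9). It also shows that every certificate at $z_0$ gives positive weight to $a$.

We now move the center. Let $V$ be a ball centered at $z_0$ and disjoint from $r\mathbb B_n$. For $\varepsilon>0$, let $z_\varepsilon$ attain

$$r_\varepsilon:=\max_{z\in V}\|z-\varepsilon e\|\,\sigma(z).$$

Testing with $z_0$ gives $r_\varepsilon\ge r$. By (9) and compactness, $z_\varepsilon\to z_0$ as $\varepsilon\to0$. So $z_\varepsilon$ is interior to $V$ for small $\varepsilon$. Since $\sigma<1$, one also has $\|z_\varepsilon-\varepsilon e\|>r_\varepsilon$. Therefore $\Phi\ge\varphi_{\varepsilon e,r_\varepsilon}$ near $z_\varepsilon$, with equality at $z_\varepsilon$. By Lemma 2.2, the apex $z_\varepsilon$ is regular and the vector in $G(z_\varepsilon)$ is a positive multiple of $z_\varepsilon-\varepsilon e$.

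Suppose that the aligned apices are dense. By Lemma 2.1(b) and (c), the axis $\mathbf y(z_\varepsilon)$ points toward $\varepsilon e$. The optimal beam at $z_\varepsilon$ is then circumscribed about $\varepsilon e+r_\varepsilon\mathbb B_n$. Consequently, every $x\in K$ on its boundary satisfies

$$\|x-\varepsilon e\|\ge r_\varepsilon\ge r\ge\|x\|,$$

and hence $\langle e,x\rangle\le\varepsilon/2$. Letting $\varepsilon\to0$, one gets a certificate at $z_0$ whose points of positive weight all satisfy $\langle e,x\rangle\le0$. This is impossible, because $a$ is one of them. □

### 2.4 Characterization of the sets satisfying the conjecture

**Theorem 2.6** *Let $n\ge2$, and let $K\subseteq\mathbb R^n$ be a convex compact set with more than one point. The following conditions are equivalent:*

(a) *Every apex in $K^c$ is aligned.*

(b) *The aligned apices are dense in $K^c$.*

(c) *$K$ has the two-piece property.*

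(d) *No point of $\mathbb R^n$ has exactly two farthest points in $K$.*

(e) *For every $o\in\mathbb R^n$, each local maximum of $\|\cdot-o\|$ on $K$ is a global maximum.*

(f) *$\mathcal H^{n-1}(\Sigma)=0$.*

(g) *Whenever $K\subseteq C(z,y,s)$ with $z\in K^c$ and $0<s<1$, there is a ball $B$ such that $K\subseteq B\subseteq C(z,y,s)$.*

*Proof* We prove the cycle (c)⇒(g)⇒(a)⇒(b)⇒(f)⇒(c), and then (c)⇒(e)⇒(d)⇒(f).

(c)⇒(g). For $t>0$, consider the ball $B_t:=z+ty+t\sqrt{1-s^2}\,\mathbb B_n$, which lies in the beam. By (6), every point of the beam at distance $ts$ from $z$ belongs to $B_t$. Put

$$T_-:=\{t>0:\|x-z\|<ts\text{ for some }x\in K\setminus B_t\},$$

and define $T_+$ with the reverse strict inequality. Both sets are open. They are disjoint, because $K\setminus B_t$ is connected and misses the sphere $\|x-z\|=ts$. They are nonempty, because a fixed $x\in K$ lies outside $B_t$ for all small $t$ and all large $t$. Since $]0,\infty[$ is connected, some $t$ belongs to neither set. For this $t$ one has $K\subseteq B_t$.

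(g)⇒(a). If $\Phi(z)=1$, then $G(z)=\{\mathbf 0\}$ and (1) is trivial. Otherwise, insert a ball $B=o+r\mathbb B_n$ between $K$ and the optimal beam. A ball inside a beam of positive sharpness misses the apex. The two inclusions give

$$\Phi\ge\varphi_{o,r}\ \text{ outside }B,\qquad \Phi(z)=\varphi_{o,r}(z),\qquad \mathbf y(z)=\frac{o-z}{\|o-z\|}, \tag{10}$$

where the last equality uses the uniqueness of the optimal beam. By Lemmas 2.2 and 2.1(b), the apex $z$ is regular and aligned.

(a)⇒(b) is obvious.

(b)⇒(f). By Lemma 2.5, only $c_K$ can have exactly two farthest points. Now apply (8).

(f)⇒(c). Suppose that $K\setminus B=U_1\cup U_2$, where $U_1$ and $U_2$ are nonempty, disjoint, and open in $K$. We may take $B=r\mathbb B_n$. The open set

$$W:=\{o:\rho(o)>\|o\|+r\}$$

contains $\mathbf 0$. It is star-shaped about $\mathbf 0$, because $\rho$ is nonexpansive. For $o\in W$, the set $F(o)$ misses $B$. Thus the sets $W_j:=\{o\in W:F(o)\subseteq U_j\}$ are open and disjoint, and

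$$E:=W\setminus(W_1\cup W_2)\subseteq\Sigma.$$

We check that each $W_j$ is nonempty. Since $U_j$ is closed in $K\setminus B$, the norm attains its maximum over $U_j$ at some point $a$. Put $\nu=a/\|a\|$. Then $a$ is the unique maximizer of $\langle\nu,\cdot\rangle$ on its neighborhood $U_j$ in $K$. By convexity, it is the unique maximizer on all of $K$. For $t>0$ one has $\rho(-t\nu)\ge t+\|a\|$, so $-t\nu\in W$. The points of $F(-t\nu)$ maximize $\langle\nu,x\rangle+\|x\|^2/(2t)$, and they tend to $a$ as $t\to\infty$. Hence $-t\nu\in W_j$ for large $t$.

By (f), the set $E$ has empty interior. As $W$ is connected, some point of $W$ lies in the closures of both $W_1$ and $W_2$. A convex neighborhood of that point in $W$ contains a small ball $B'\subseteq W_1$ and a translate $B'+v\subseteq W_2$. Every segment $[x,x+v]$ with $x\in B'$ meets $E$. So the orthogonal projection of $E$ onto $v^\perp$ contains an $(n-1)$-dimensional ball. This contradicts (f).

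(c)⇒(e). Let $a$ be a local maximum of $\|\cdot-o\|$ on $K$, and suppose that $b\in K$ is farther from $o$. Necessarily $a\ne o$. Put $o'=o+\delta(o-a)$ with $\delta>0$ small. Then $a$ is a strict local maximum of $\|\cdot-o'\|$, and $b$ is still farther than $a$. Choose $0<\eta<\|a-b\|$ so that $\|x-o'\|<\|a-o'\|$ on the compact set $\{x\in K:\|x-a\|=\eta\}$. A ball with center $o'$ and radius slightly below $\|a-o'\|$ contains this set and misses both $a$ and $b$. Its removal disconnects $K$.

(e)⇒(d). Suppose that $F(o)=\{a,b\}$ with $a\ne b$. For $\delta>0$, the point $o_\delta=o+\delta(o-b)$ has $b$ as its only farthest point. Let $N$ be a compact neighborhood of $a$ in $K$ that excludes $b$. The maximizers of $\|\cdot-o_\delta\|$ on $N$ tend to $a$ as $\delta\to0$. For small $\delta$, they are local maxima on $K$ that are not global.

(d)⇒(f) follows from (8). □

The theorem also decides when the conjecture holds asymptotically for finite samples that fill out an object.

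**Corollary 2.7** *Let $P_k$ be polytopes converging to $K$ in the Pompeiu–Hausdorff metric, with sharpness functions $\Phi_k$ and optimal axes $\mathbf y_k$. Then $K$ has the two-piece property if and only if*

$$\lim_{k\to\infty}\Big[\max_{h\in\mathbb S_n}\Phi_k'(z;h)-\Phi_k'(z;-\mathbf y_k(z))\Big]=0\quad\text{for all }z\in K^c.$$

*Proof* One has $\mathbf y_k(z)\to\mathbf y(z)$, and cluster points of certificates for $P_k$ are certificates for $K$. If $z$ is regular for $K$ and $G(z)=\{g\}$, then the limit equals $\|g\|+\langle g,\mathbf y(z)\rangle$. It vanishes exactly when $z$ is aligned. Since regular apices are dense, the limit condition implies (b).

Conversely, a set satisfying (d) is not a segment, so $\Phi<1$ on $K^c$. The proof of (g)⇒(a) then shows that every apex is regular and aligned. □

### 2.5 Some classes of examples

Condition (d) is usually the easiest one to check.

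*Example 2.8* Suppose that the extreme points of $K$ lie on a sphere centered at $\mathbf 0$. Farthest points are extreme, so $F(o)$ is the set of extreme points of the face on which $\langle o,\cdot\rangle$ is minimal. Hence all apices are aligned if and only if no exposed face of $K$, including $K$ itself, is one-dimensional. The following sets qualify, matrix spaces being equipped with the Frobenius norm.

- The spectraplex $\{X\succeq0:\operatorname{tr}X=1\}$ of real symmetric matrices of order at least two. The extreme points of an exposed face are the matrices $vv^T$, with $v$ a unit vector in a fixed subspace. There is either one such matrix or infinitely many.
- The unit ball of the nuclear norm in $\mathbb R^{p\times q}$, with $pq\ge2$. The same alternative follows from the singular value decomposition.
- A ball in $\mathbb R^n$, $n\ge3$, from which finitely many pairwise disjoint closed caps have been sliced off by hyperplanes. Its proper exposed faces are points and $(n-1)$-dimensional balls. Such a set need not have any symmetry.

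*Example 2.9* Let $n\ge3$, let $L\subseteq\mathbb R^{n-2}$ be convex and compact, and let $f:L\to\mathbb R$ be continuous and concave with $f(x)\ge\|x\|^2$. Consider

$$K=\{(x,w)\in L\times\mathbb R^2:\|x\|^2+\|w\|^2\le f(x)\},$$

assumed to have more than one point. The function $S(x)=(f(x)-\|x\|^2)^{1/2}$ is strictly concave. A farthest point $(x,w)$ from $(o,v)$ has $\|w\|=S(x)$, and $x$ maximizes

$$f(x)-2\langle o,x\rangle+2\|v\|S(x).$$

If $v\ne\mathbf 0$, then $x$ is unique and $w=-S(x)v/\|v\|$. If $v=\mathbf 0$, the maximizers $x$ form a convex set and $w$ may be rotated freely, so there is one farthest point or infinitely many. Thus (d) holds.

By taking $f$ to be a large constant, one sees that every nonempty convex compact set is a section of codimension two of a set whose apices are all aligned. Quadratic functions $f$ give all ellipsoids whose two largest semi-axes are equal. Every other ellipsoid violates (d) at its center. This agrees with the description of local nonglobal solutions of trust region problems by Martínez [11].

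*Remark 2.10* Let $A$ be a compact set with more than one point such that $A\setminus B$ is connected for every ball $B$. Then $\operatorname{co}(A)$ satisfies (d). Indeed, its farthest points belong to $A$, and if there were exactly two, a slightly smaller concentric ball would disconnect $A$. This applies to the image of a set $K$ as in Theorem 2.6(c) under an inversion centered outside $K$. So the validity of the conjecture is preserved by inverting and taking the convex hull.

## 3 Consequences for the resolution of the illumination problem

Lemma 2.5 of [3] bounds the optimal sharpness from below by means of the Chebyshev ball. Under the two-piece property, this bound becomes exact once the enclosing ball is allowed to vary.

**Theorem 3.1** *Suppose that $K$ has the two-piece property. Then $\Phi$ is continuously differentiable on $K^c$, and*

$$\Phi(z)=\max\{\varphi_{o,r}(z):K\subseteq o+r\mathbb B_n,\ \|z-o\|>r\}. \tag{11}$$

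*Moreover, for all distinct $x,z\in K^c$,*

$$\langle\mathbf y(z),x-z\rangle\le0\quad\Longrightarrow\quad\Phi(x)>\Phi(z). \tag{12}$$

*Conversely, the validity on $K^c$ of either (11) or (12) implies the two-piece property.*

*Proof* Since $K$ is not a segment, (10) is available at every apex. This gives (11). Every apex is regular, so $G$ is single-valued and continuous, and $\Phi$ is continuously differentiable. If $x$ is as in (12), then $\|x-o\|>\|z-o\|$. Hence

$$\Phi(x)\ge\varphi_{o,r}(x)>\varphi_{o,r}(z)=\Phi(z).$$

Conversely, (11) yields (10), so every apex is aligned. If (12) holds and $z$ is regular with $G(z)=\{g\}$, then $\langle g,h\rangle\ge0$ whenever $\langle\mathbf y(z),h\rangle\le0$. So $g$ is a positive multiple of $-\mathbf y(z)$, and Theorem 2.6(b) holds. □

Thus the optimal axis supplies a valid cutting plane at every apex exactly when it supplies a steepest direction at every apex.

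**Corollary 3.2** *Let $K$ have the two-piece property, and let $Z$ be a nonempty convex compact set not intersecting $K$.*

(a) *Every maximizer of $\Phi$ on $Z$ is an extreme point of $Z$. If $Z$ is a polytope, it suffices to inspect its vertices.*

(b) *The function $\Phi$ has exactly one local minimizer on $Z$. It is the only $z\in Z$ such that $\langle\mathbf y(z),x-z\rangle\le0$ for all $x\in Z$.*

*Proof* If $z$ is the midpoint of two distinct points of $Z$, then one of them satisfies the premise of (12). This proves (a). The gradient $\nabla\Phi(z)$ is a positive multiple of $-\mathbf y(z)$, so the inequality in (b) is the first-order condition for a local minimum. By (12), a point satisfying it is the unique global minimizer. □

These conclusions do not extend to finite samples in general. For them, the optimal apex need not be a vertex of $Z$ (cf. [3, Sect. 3.1]).

## 4 The planar and the three-dimensional cases

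The next lemma is an instance of the top-set argument used in the theory of taut sets (cf. [4,10]).

**Lemma 4.1** *Let $K$ have the two-piece property. If $o\in\Sigma$ and $F(o)$ lies in a two-dimensional affine plane, then $F(o)$ is a full circle.*

*Proof* Take $o=\mathbf 0$ and $r=\rho(\mathbf 0)$. The plane cuts $r\mathbb S_n$ in a circle. Suppose that a point $w$ of this circle is not in $F(\mathbf 0)$, and pick distinct $a,b\in F(\mathbf 0)$. Extend slightly, at both ends, the arc from $a$ to $b$ through $w$. Choose an affine function $\ell$ that is positive inside the extended arc and negative on the circle outside its closure. Then $F(\mathbf 0)\cap\{\ell\ge0\}$ is the union of two disjoint compact sets, one containing $a$ and the other containing $b$.

For small $\varepsilon>0$, the set

$$\{x\in K:\|x\|^2-r^2+\varepsilon\ell(x)>0\}$$

is obtained from $K$ by removing a ball. It contains $a$ and $b$. As $\varepsilon\to0$, it eventually lies in any prescribed neighborhood of $F(\mathbf 0)\cap\{\ell\ge0\}$. It is therefore disconnected, a contradiction. □

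**Corollary 4.2** *If $n=2$, then all apices are aligned if and only if $K$ is a disc.*

*Proof* A disc satisfies Theorem 2.6(d). Conversely, $c_K\in\Sigma$ because $\mathbf 0\in D(c_K)$. By Lemma 4.1, the set $K$ contains the whole boundary of its Chebyshev disc. □

In dimension three there is much more freedom. Call a Borel measure $\mu$ on $\mathbb S_3\times[0,1[$ *laminar* if any two of the planes

$$\{p:\langle u,p\rangle=t\},\qquad (u,t)\in\operatorname{supp}\mu,$$

either coincide or have no common point in the open unit ball. The following description resembles that of hyperbolic convex hulls by bending laminations (cf. [7]). We write $h_K$ for the support function of $K$.

**Theorem 4.3** *Let $n=3$. All apices are aligned if and only if there are $c\in\mathbb R^3$, $r>0$, and a laminar measure $\mu$ such that*

$$h_K(\nu)=r+\langle c,\nu\rangle-\int(\langle u,\nu\rangle-t)_+\,d\mu(u,t)\quad\text{for all }\nu\in\mathbb S_3. \tag{13}$$

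*In that case one can take $c=c_K$ and $r=r_K$.*

*Proof* Suppose first that all apices are aligned. For $p\in\mathbb B_3$, put

$$H(p):=\inf_{o\in\mathbb R^3}\{\rho(o)+\langle o,p\rangle\}.$$

For $\nu\in\mathbb S_3$ one has $H(\nu)=h_K(\nu)$, the infimum being approached along $o=-R\nu$ as $R\to\infty$. The function $H$ is finite, concave, and upper-semicontinuous, so it is continuous along each radius.

If $\|p\|<1$, the infimum is attained, and the minimizers are the points $o$ with $p\in D(o)$. Let $p\in D(o)$, $p'\in D(o')$, and $v=o'-o$. Averaging the inequalities $\|a-o'\|^2\le\rho(o')^2$ over suitable points $a\in F(o)$ gives

$$\rho(o')^2\ge\rho(o)^2-2\rho(o)\langle p,v\rangle+\|v\|^2.$$

Adding the symmetric inequality yields $\|v\|\le\|\rho(o)p-\rho(o')p'\|$. Since $\rho$ is nonexpansive,

$$(1-\|p'\|)\,\|o'-o\|\le\rho(o)\,\|p-p'\|.$$

So the minimizer $\mathbf o(p)$ is unique and locally Lipschitz on the open unit ball. It follows that $\nabla H=\mathbf o$ there, and that the sets $D(o)$ are pairwise disjoint inside the open unit ball.

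In particular, only countably many sets $D(o)$ are three-dimensional. Remove the corresponding centers, and also $c_K$, from $\Sigma$. Call the remaining Borel set $T$. By Lemma 4.1, for $o\in T$ the set $D(o)$ is a disc

$$\{p\in\mathbb B_3:\langle u(o),p\rangle=t(o)\},\qquad u(o)\in\mathbb S_3,\quad 0<t(o)<1.$$

The map $(u,t)$ is Borel, because $-t(o)u(o)$ is the least-norm subgradient of $\rho$ at $o$. Let $\mu$ be the image under this map of $\mathcal H^1$ restricted to $T$. It is laminar, because a crossing of two planes inside the open unit ball persists under small perturbations.

Fix $p$ with $0<\|p\|<1$, and consider the Lipschitz curve $\gamma(\tau)=\mathbf o(\tau p)$, $0\le\tau\le1$. It lies in $\Sigma$ and starts at $c_K$. Integration by parts gives

$$H(p)=r_K+\langle c_K,p\rangle+\int_0^1(1-\tau)\langle\gamma'(\tau),p\rangle\,d\tau. \tag{14}$$

The derivative $\gamma'$ vanishes almost everywhere on the preimage of the countable set $\Sigma\setminus T$.

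Now let $\tau\in\,]0,1[$ be a differentiability point with $o=\gamma(\tau)\in T$. The function $\xi\mapsto\rho(\gamma(\xi))=H(\xi p)-\langle\gamma(\xi),\xi p\rangle$ is differentiable at $\tau$. For every $q\in D(o)$, the function $\rho(\gamma(\cdot))+\langle\gamma(\cdot),q\rangle$ is minimal at $\tau$. Hence $\langle\gamma'(\tau),q\rangle$ does not depend on $q\in D(o)$, and $\gamma'(\tau)$ is parallel to $u(o)$. Concavity of $H$ gives $\langle\gamma'(\tau),p\rangle\le0$, while $\tau\langle u(o),p\rangle=t(o)>0$. Therefore

$$(1-\tau)\langle\gamma'(\tau),p\rangle=-\big(\langle u(o),p\rangle-t(o)\big)\,\|\gamma'(\tau)\|.$$

The curve visits $o\in T$ exactly once if $\langle u(o),p\rangle\ge t(o)$, and never otherwise. By the area formula for Lipschitz curves [8], the equality (14) becomes

$$H(p)=r_K+\langle c_K,p\rangle-\int(\langle u,p\rangle-t)_+\,d\mu(u,t).$$

Letting $p$ tend radially to $\nu\in\mathbb S_3$, one gets (13) by monotone convergence.

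Conversely, assume (13). Its right-hand side defines a finite concave function $Q$ on $\mathbb B_3$. Let $M$ be the closed set formed by $\mathbb S_3$ and the discs that the planes of $\operatorname{supp}\mu$ cut from $\mathbb B_3$. The function $Q$ is affine on each of these discs, and on each segment in $\mathbb B_3$ whose relative interior misses $M$. Indeed, none of the functions $\langle u,\cdot\rangle-t$ with $(u,t)\in\operatorname{supp}\mu$ changes sign on such a set.

Suppose that $F(o)=\{a,b\}$ with $a\ne b$. The convex function

$$w(p):=\rho(o)+\langle o,p\rangle-Q(p)$$

is nonnegative on $\mathbb S_3$, where it vanishes only at $\nu_a=(a-o)/\rho(o)$ and $\nu_b=(b-o)/\rho(o)$. Being affine on each disc, it is positive on all of $M\setminus\{\nu_a,\nu_b\}$.

The midpoint $p$ of $\nu_a$ and $\nu_b$ satisfies $w(p)\le0$, so $p\notin M$. Take a line through $p$ that misses $\nu_a$ and $\nu_b$, and follow it in both directions until it first meets $M$. On the resulting segment, $w$ is affine and has positive values at both ends. Hence $w(p)>0$, a contradiction. So Theorem 2.6(d) holds, and all apices are aligned. □
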